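# ON THE NUMBER OF OBSERVATIONS NEEDED TO ESTIMATE THE OPTIMAL VALUE OF A LINEAR CHANCE CONSTRAINED PROGRAM

Claude

*Autonomous unpublished manuscript*

Kaňková [3] bounded the error of the empirical optimal value of a program with $l$ joint chance constraints whose random right-hand side has a density bounded above and below. Her bound requires at least order $\varepsilon^{-2l}$ observations for accuracy $\varepsilon$. We ask how many independent observations the best estimate of this single number needs for relative accuracy $\varepsilon$. We treat linear programs with non-negative data, and density bounds that do not depend on $l$.

In the worst case the answer is of order $l/\varepsilon^2$, and the empirical estimate attains it. If the reliability function is quasi-concave and the constraint matrix has bounded total sum and row sums at most $1/2$, the answer changes. For fixed $\varepsilon$, only $O(l^{1-1/d})$ observations are then needed, with $d=d(\varepsilon)$, while the empirical estimate may still need order $l$. We show that this exponent must tend to one as $\varepsilon\to0$, and that neither quasi-concavity nor the restriction on the matrix can be omitted.

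## 1. INTRODUCTION

Let $\alpha\in(0,1)$ and $0<\vartheta_1<1<\vartheta_2$ be fixed numbers,

$\xi=(\xi_1,\dots,\xi_l)$ be a random vector in $[0,1]^l$ with an unknown law $P$,

$\xi^1,\dots,\xi^N$ be independent observations of $\xi$,

$A$ be a known $l\times n$ matrix and $c\ne0$ a known vector in $\mathbb R^n$, both with non-negative entries.

Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. We call $H(y)=P\{\xi\ge y\}$ the reliability function and write $H_N(y)$ for the fraction of observations with $\xi^k\ge y$. Put

$$v(P,\beta)=\max\{c^Tx:\ x\in[0,1]^n,\ H(Ax)\ge\beta\}. \tag{1}$$

The number to be estimated is $v=v(P)=v(P,\alpha)$. Its empirical estimate is

$$v_N=\max\{c^Tx:\ x\in[0,1]^n,\ H_N(Ax)\ge\alpha\}. \tag{2}$$

We assume that $P$ belongs to the class $\mathcal P_l$ of laws with a density $h$ satisfying $\vartheta_1\le h\le\vartheta_2$ on $[0,1]^l$.

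**Remark.** Up to sign, (1) and (2) are the values studied in [3] for $f(x)=Ax$ and $g(x,z)=-\sum_jc_j\min(x_j,1)$. Membership in $\mathcal P_l$ is assumption ii) of [3] for the unit cube. Assumption i) holds, with constants depending on $A$, when all entries of $A$ are positive. They are positive in Theorems 2 and 4 below.

Lemma 1 of [3] converts an error $t$ in the probability level into an error of order $t^{1/l}$ in the feasible set, which leads to the sample size $\varepsilon^{-2l}$. Later work gives better upper bounds. For convex problems satisfying a constraint qualification, the stability results of Henrion and Römisch [2] yield the rate $N^{-1/2}$ in fixed dimension. Luedtke and Ahmed [7] obtained feasibility guarantees for the sampled program from a number of observations nearly linear in the dimension.

These results leave open whether the value alone can be found from far fewer observations than there are constraints. Lower bounds for learning a good decision do not settle this. Indeed, Kong and Valiant [5] showed that the optimal value of a least squares problem can be estimated from a sample of size sublinear in the dimension. For (1) we know of no earlier lower bound that grows with $l$ and applies to all estimates, and of no estimate that works from $o(l)$ observations when $n\ge l$. We give both, and show that convexity separates the two cases for matrices of bounded total sum.

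The proofs use several known ideas.

- Theorem 1 uses standard empirical process bounds.
- Theorem 2 adapts the second moment method for planted partitions [9], which is related to the lower bound for the value of a maximum cut in [4].
- Theorem 3 combines unbiased estimation of polynomial approximations [5], [6] with the principle of estimating an optimum by simulating a local algorithm [10]. The algorithm simulated here is Polyak's switching gradient method [11].
- Theorem 4 uses matching moments [6], [13] and small sample spaces with limited independence [1].

## 2. SOME AUXILIARY DEFINITIONS

By a program we mean a pair $(A,c)$. An estimate is any measurable function of the observations. It may depend on the program and on $\alpha,\vartheta_1,\vartheta_2$. As in Corollary 1 of [3], errors are relative.

**Definition 1.** An estimate $\hat v$ is *$\varepsilon$-accurate* on a class of laws if, for every $P$ in the class,
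$$\Pr\{|\hat v-v(P)|\le\varepsilon v(P)\}\ge 2/3 .$$

**Definition 2.** $\mathcal Q_l$ consists of the laws in $\mathcal P_l$ for which $H$ is quasi-concave, that is, all sets $\{y\ge0:H(y)\ge\beta\}$ are convex. $\mathcal L_l$ consists of the laws in $\mathcal P_l$ with a log-concave density.

By Prékopa's theorem [12], a log-concave density has a log-concave $H$. Hence $\mathcal L_l\subset\mathcal Q_l$.

**Definition 3.** A program is *$D$-bounded* if $\sum_{i,j}A_{ij}\le D$ and $\sum_jA_{ij}\le1/2$ for every $i$.

For such a program even the decision $x=\mathbf 1$ has reliability at least $\vartheta_1e^{-2D}$. The number of variables is unrestricted, and $A$ may be dense.

Put $a=\ln(1/\alpha)$. We denote by $\Pi_l$ the program with $n=l$ and

$$c^Tx=\bar x=\frac1l\sum_{j}x_j,\qquad (Ax)_i=\frac al\,(x_i+\bar x).$$

It is $2a$-bounded when $l\ge4a$.

Constants may depend on $\alpha,\vartheta_1,\vartheta_2$ and on the parameters named in the statement. They never depend on $n,l,N,A,c$ or $P$. The letter $C$ denotes such a constant, whose value may change.

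## 3. MAIN RESULTS

We first consider all densities allowed in [3], and then those that make the program convex.

### a) General Case

**Theorem 1.** There is $C_1$ such that for every program, every $P\in\mathcal P_l$, every $\varepsilon\in(0,1]$ and every $N\ge C_1\min(n,l)/\varepsilon^2$,
$$\Pr\{|v_N-v|>\varepsilon v\}\le\exp(-N\varepsilon^2/C_1).$$

**Theorem 2.** There are $C_2$ and $\varepsilon_0>0$ such that, for $l\ge4$ and $0<\varepsilon\le\varepsilon_0$, every estimate for $\Pi_l$ that is $\varepsilon$-accurate on $\mathcal P_l$ uses
$$N\ge \frac{l}{C_2\,\varepsilon^2}$$
observations. This remains true if the one-dimensional marginals of $P$ are known.

**Corollary 1.** Let $\min(n,l)\ge4$ and $0<\varepsilon\le\varepsilon_0$. The least $N$ for which every program of size $l\times n$ has an $\varepsilon$-accurate estimate on $\mathcal P_l$ is of exact order $\min(n,l)/\varepsilon^2$.

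### b) Convex Case

**Theorem 3.** For all $D,\varepsilon>0$ there are an integer $d\ge1$ and a constant $C_3$ such that every $D$-bounded program has an estimate that is $\varepsilon$-accurate on $\mathcal Q_l$ and uses at most
$$C_3\,l^{\,1-1/d}$$
observations.

In a sample of this size, all but $o(l)$ of the constraints of $\Pi_l$ are, with high probability, never violated by any decision in the cube.

**Theorem 4.**

1. Let $P$ be uniform, $N\to\infty$ and $N\le l/(16a)$. Then for $\Pi_l$ we have $v\le1/2$ and $\Pr\{v_N\ge3/4\}\to1$.
2. For every integer $k\ge2$ there is $\varepsilon_k>0$ such that, for all large $l$, no estimate for $\Pi_l$ using $N\le l^{1-1/k}$ observations is $\varepsilon_k$-accurate on $\mathcal L_l$.
3. There are $C_4$ and $\varepsilon_*>0$ such that, for all large even $l$, some program with $l$ constraints, positive entries and at most $2^{l/4}$ variables has no $\varepsilon_*$-accurate estimate on $\mathcal L_l$ using $N\le l/C_4$ observations.

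**Corollary 2.** Let $N(\varepsilon,l)$ be the least positive sample size for which $\Pi_l$ has an $\varepsilon$-accurate estimate on $\mathcal L_l$. Then
$$\limsup_{l\to\infty}\frac{\ln N(\varepsilon,l)}{\ln l}<1\quad\text{for every }\varepsilon>0,\qquad \lim_{\varepsilon\to0}\ \liminf_{l\to\infty}\frac{\ln N(\varepsilon,l)}{\ln l}=1 .$$

Theorem 2 shows that Theorem 3 fails without quasi-concavity. Assertion 3 of Theorem 4 shows that it fails without $D$-boundedness. All proofs are in the Appendix.

## 4. APPENDIX

Lemma 1 contains the stability estimates. Lemma 2 gives the example for Theorem 2, Lemmas 3–5 build the estimate of Theorem 3, and Lemma 6 gives the densities for Theorem 4.

**Lemma 1.** Let $P\in\mathcal P_l$ and $\kappa=\vartheta_1/\vartheta_2^2$. For $y,y'\ge0$, $s\in[0,1]$ and $0<\beta\le\beta'<1$,

$$|H(y)-H(y')|\le\vartheta_2\|y-y'\|_1, \tag{3}$$

$$H((1-s)y)\ge H(y)+\kappa s\,H(y)(1-H(y)), \tag{4}$$

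$$v(P,\beta')\ge\Big(1-\frac{\beta'-\beta}{\kappa\beta(1-\beta)}\Big)v(P,\beta). \tag{5}$$

**Proof.** The marginal densities are at most $\vartheta_2$, which gives (3).

In (4) we may assume $H(y)>0$. Let $V=\prod_i(1-y_i)$. Since $1-(1-s)y_i\ge(1-y_i)^{1-s}$,
$$H((1-s)y)-H(y)\ge\vartheta_1(V^{1-s}-V)\ge\vartheta_1sV\ln(1/V)\ge\vartheta_1sV(1-V).$$
Now use $H(y)\le\vartheta_2V$ and $1-H(y)\le\vartheta_2(1-V)$.

For (5), put $s=(\beta'-\beta)/(\kappa\beta(1-\beta))$. Only $s\le1$ needs proof. The right side of (4) is non-decreasing in $H(y)$. So if $x$ is feasible at level $\beta$, then $(1-s)x$ is feasible at level $\beta'$. $\square$

**Lemma 2.** There are $\gamma,\tau_0>0$ with the following property. For $l\ge4$ and $0<\tau\le\tau_0$, the class $\mathcal P_l$ contains a law $P_0$ and finitely many laws $P_\sigma$, all with the same one-dimensional marginals, such that

1. for the program $\Pi_l$, $v(P_\sigma)\ge v(P_0)+\gamma\tau$ for every $\sigma$;
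2. if $N\le l/(16\tau^2)$, the total variation distance between $P_0^N$ and the average of the $P_\sigma^N$ is at most $1/5$.

**Proof.** Choose $\eta\in(0,1/4]$ and $\tau_0\in(0,1)$ with $(1-\tau_0)e^{-2\eta a}\ge\vartheta_1$ and $(1+\tau_0)e^{2\eta a}\le\vartheta_2$.

*The law $P_0$.* Let $G_0(t)=-\ln(1-t)$, with $G_0(t)=\infty$ for $t\ge1$. Define $y_\pm$ by $G_0(y_\pm)=(1\pm\eta)a/l$, and write $y_\pm=y_0\pm\delta$. Then $y_0\le a/l$. Concavity of $1-e^{-t}$ gives $y_+/y_-\le(1+\eta)/(1-\eta)$, that is, $\delta\le\eta y_0$.

Let $G$ be $G_0$ with its graph over $[y_-,y_+]$ replaced by the chord. It is convex and increasing, and $G(y_0)=a/l$. Under $P_0$ let the components be independent with $P_0\{\xi_i\ge t\}=e^{-G(t)}$. The slope of the chord is $G_0'(t_0)=e^{G_0(t_0)}$ for some $t_0\in[y_-,y_+]$. Hence the marginal density lies between $e^{-2\eta a/l}$ and $e^{2\eta a/l}$, and the joint density lies between $e^{-2\eta a}$ and $e^{2\eta a}$.

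Under $P_0$, feasibility means $\sum_iG((Ax)_i)\le a$. By Jensen's inequality this implies $2a\bar x/l\le y_0$, and a constant vector attains equality. Thus
$$v_0:=v(P_0)=ly_0/(2a)\le1/2 .$$

*The laws $P_\sigma$.* Let $m=\lfloor l/4\rfloor\ge l/8$. Choose two disjoint groups of $2m$ coordinates and divide each into $m$ pairs. Let $\sigma$ range over the vectors that vanish outside the groups and take the values $+1$ and $-1$, in either order, on each pair.

For $i$ in a group, let $B_i$ be the event that $y_-\le\xi_i<y_+$ and all other coordinates of that group are at least $y_+$. Within a group these events are disjoint. Their common probability $q$ satisfies $2mq\le1$ and
$$q\ge\frac{2\eta a}{l}\,e^{-2m(1+\eta)a/l}\ge\frac{2\eta a\alpha}{l}.$$
Put
$$R^k_\sigma=-\sum_{i\in\text{group }k}\sigma_i1_{B_i}\quad(k=1,2),\qquad dP_\sigma=(1+\tau R^1_\sigma R^2_\sigma)\,dP_0 .$$
Under $P_0$ the variables $R^1_\sigma,R^2_\sigma$ are independent, centred and bounded by one. So $P_\sigma\in\mathcal P_l$, and its one-dimensional marginals are those of $P_0$.

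*Assertion 1.* Let $x^\sigma=v_0\mathbf 1+(l\delta/a)\sigma$. Its components lie in $[0,3/4]$, their mean is $v_0$, and $Ax^\sigma=y_0\mathbf 1+\delta\sigma$. Its reliability under $P_0$ is exactly $\alpha$.

On $B_i$, the constraints of the group containing $i$ hold precisely when $\sigma_i=-1$. The reliability of $x^\sigma$ under $P_\sigma$ is therefore
$$\alpha+\tau(mq)^2e^{-(l-4m)a/l}\ge\alpha+\tau\eta^2a^2\alpha^3/16 .$$
Put $\gamma=\eta^2a\alpha^3/(32\vartheta_2)<1/4$. By (3), $x^\sigma+\gamma\tau\mathbf 1$ is feasible under $P_\sigma$.

*Assertion 2.* For independent uniform $\sigma,\sigma'$ we have $\int R^k_\sigma R^k_{\sigma'}\,dP_0=2qS_k$, where $S_1,S_2$ are independent sums of $m$ independent signs. Put $b=4N\tau^2q^2m\le N\tau^2/m\le1/2$. The $\chi^2$-divergence of the average from $P_0^N$ satisfies
$$1+\chi^2=E(1+4\tau^2q^2S_1S_2)^N\le Ee^{bS_1S_2/m}\le Ee^{b^2S_1^2/(2m)}\le(1-b^2)^{-1/2}.$$
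The last two steps use $Ee^{tS_k}\le e^{mt^2/2}$. In the last one we first write $e^{u^2/2}=Ee^{uZ}$ with $Z$ standard normal. The total variation distance is at most $\frac12\sqrt{\chi^2}<1/5$. $\square$

In Lemmas 3–5 we fix $D$ and consider $D$-bounded programs with $\sum_jc_j=1$. Put
$$\rho_i=2\sum_jA_{ij}+\frac1l,\qquad \mu_j=c_j+\sum_iA_{ij},\qquad D'=2D+1 .$$
Variables with $\mu_j=0$ are deleted. Both $\sum_i\rho_i$ and $\sum_j\mu_j$ are at most $D'$. Let $I(z)=\{i:z_i<\rho_i\}$. For distinct $i_1,\dots,i_k$,
$$P\{i_1,\dots,i_k\in I(\xi)\}\le\vartheta_2^k\,\rho_{i_1}\cdots\rho_{i_k}. \tag{6}$$

A *row field* $U$ assigns a vector in $\mathbb R^l$ to every such program, of any size, and every $P\in\mathcal P_l$. A *column field* assigns a vector in $\mathbb R^n$. The weights $w_\nu$ of the components are $\rho_i$ for rows and $\mu_j$ for columns. The *total* of $U$ is $\sum_\nu w_\nu U_\nu$.

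A field is *simple of order $d$* if $U_\nu=E\Psi_\nu(\xi^1,\dots,\xi^d)$, where the kernels $\Psi_\nu$ depend on the program but not on $P$, and for all $S\subset\{1,\dots,d\}$
$$E_S|\Psi_\nu|\le Cl^{|S|},\qquad\quad \sum_\nu w_\nu E_S|\Psi_\nu|\le Cl^{|S|-1}\ \text{ if }S\ne\emptyset. \tag{7}$$
Here $E_S$ integrates the arguments outside $S$ with respect to $P$. The bounds must hold for all values of the arguments in $S$. Both $d$ and $C$ are the same for all programs and laws.

A field is *admissible* if it is a limit of simple fields, uniformly in the component, the program and the law. Admissible fields are bounded, by (7) with $S=\emptyset$.

**Lemma 3.** Let $U$ be admissible and $s,\delta>0$. There are $d\ge1$ and $C$ such that the total of $U$ can be estimated from at most $Cl^{1-1/d}$ observations, with error at most $s$ and with probability at least $1-\delta$.

**Proof.** Since the weights have bounded sum, it suffices to treat a simple field of order $d\ge1$. Let $\Psi=\sum_\nu w_\nu\Psi_\nu$. Take $d$ disjoint blocks of $M$ observations, and average $\Psi$ over the $M^d$ ways of taking its $k$-th argument from the $k$-th block. This average is unbiased.

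Two terms with no common argument are independent. Two terms that share exactly the arguments in $S\neq\emptyset$ have covariance at most
$$E(E_S\Psi)^2\le\big(\sup E_S|\Psi|\big)\,E|\Psi|\le Cl^{|S|-1}.$$
Such pairs form a fraction at most $M^{-|S|}$ of all pairs. So the variance is at most $C\sum_{k=1}^dl^{k-1}M^{-k}$. For $M\ge\Lambda l^{1-1/d}$ and $\Lambda\ge1$ this is at most $C/\Lambda$. Choose $\Lambda$ large and apply Chebyshev's inequality. $\square$

**Lemma 4.** The following fields are admissible.

a) Bounded fields that do not depend on $P$.

b) The field $\phi(U^1,\dots,U^k)$, formed componentwise, where $\phi$ is continuous on $\mathbb R^k$ and the $U^r$ are admissible fields of the same kind.

c) The fields $\rho_i^{-1}\sum_jA_{ij}U_j$ and $\mu_j^{-1}\sum_iA_{ij}U_i$, where $U$ is an admissible column or row field, respectively.

d) The row field
$$W_i=\frac1{\rho_i}\sum_{k\ge1}\frac1{(k-1)!}\sum_{i_1=i,\,i_2,\dots,i_k}E\Big[1_{\{I(\xi)=\{i_1,\dots,i_k\}\}}\,F_k\Big(\frac{\xi_{i_1}}{\rho_{i_1}},U_{i_1},\dots,\frac{\xi_{i_k}}{\rho_{i_k}},U_{i_k}\Big)\Big].$$
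Here $U$ is an admissible row field with values in $[0,1]$, the indices $i_1,\dots,i_k$ are distinct, and the $F_k$ are continuous functions on $[0,1]^{2k}$ with a common bound.

**Proof.** a) These fields are simple, with constant kernels.

b) Give the kernels of two simple fields disjoint sets of arguments. Their linear combinations satisfy (7), because the weights have bounded sum. Their product satisfies the first bound in (7) by multiplication. For the second bound, note that a non-empty $S$ meets the arguments of at least one factor. Apply the second bound to that factor and the first bound to the other.

Thus polynomials in admissible fields are admissible. The Weierstrass theorem gives the assertion.

c) Each map is given by a non-negative matrix $L$ with $\sum_{\nu'}L_{\nu\nu'}\le1$ and $\sum_\nu w_\nu L_{\nu\nu'}\le w_{\nu'}$. It therefore preserves both bounds in (7), as well as uniform convergence.

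d) By (6), the $k$-th term is at most
$$\sup|F_k|\ \vartheta_2^k(D')^{k-1}/(k-1)!$$
in absolute value. The series converges uniformly, so it suffices to treat one $k$. By the same bound and the Weierstrass theorem, we may take $F_k(t_1,u_1,\dots,t_k,u_k)$ to be a monomial $\chi(t_1,\dots,t_k)\prod_ru_r^{m_r}$.

The resulting expression is multilinear and bounded in the admissible fields $U^{m_r}$. We may therefore replace them by simple fields, with kernels $\Psi^r$ on disjoint sets of arguments. The factor with $r=1$ is covered by b). The remaining factors, with one new argument $z^0$, give the kernel
$$\Psi_i=\frac1{\rho_i}\sum_{i_1=i,\,i_2,\dots,i_k}1_{\{I(z^0)=\{i_1,\dots,i_k\}\}}\ \chi\Big(\frac{z^0_{i_1}}{\rho_{i_1}},\dots,\frac{z^0_{i_k}}{\rho_{i_k}}\Big)\prod_{r=2}^k\Psi^r_{i_r}.$$

Suppose first that $0\in S$. For fixed $z^0$, at most $k$ of the $\Psi_i$ are non-zero, and each has at most $(k-1)!$ non-zero terms. For these indices $E_S|\Psi_i|\le C\rho_i^{-1}l^{|S|-1}$. Since $\rho_i\ge1/l$, both bounds in (7) follow.

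If $0\notin S$, then (6) gives
$$E_S|\Psi_i|\le C\prod_{r=2}^k\ \sum_{i'}\rho_{i'}E_S|\Psi^r_{i'}|\le Cl^{\max(|S|-1,\,0)},$$
and again both bounds follow. $\square$

The next lemma runs a gradient method on the true law. Its iterates are unknown to the statistician, but their objective values and smoothed reliabilities can be estimated.

**Lemma 5.** For every $s\in(0,1)$ there are finitely many column fields $x^\sigma$ with values in $[0,1]^n$, and numbers $p^\sigma\le H(Ax^\sigma)$ depending on the program and on $P$, such that

1. $c^Tx^\sigma$ and $1-p^\sigma$ are totals of admissible fields;
2. for every program and every $P\in\mathcal Q_l$, some $\sigma$ satisfies $p^\sigma\ge\alpha-s$ and $c^Tx^\sigma\ge v-2s$.

**Proof.** Put $h_0=\frac12\vartheta_1e^{-2D}$, so that $H(A\mathbf 1)\ge2h_0$. Let
$$\zeta=\tfrac12s\kappa h_0(1-\alpha),\qquad \eta=\frac{\zeta}{\vartheta_2D'},\qquad \tau=\frac{\zeta}{\vartheta_2^2D'}.$$
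Then $\zeta\le\min(s,h_0)$ and $\eta\le1/2$.

Fix a continuously differentiable distribution function $K$ of a law on $[0,\eta]$. Let $Z_1,\dots,Z_l$ be independent with this law, and put $Y=(\rho_iZ_i)_{i\le l}$. Define
$$\tilde H(y)=EH(y+Y)=E\prod_iK\Big(\frac{\xi_i-y_i}{\rho_i}\Big).$$
By (3), $H-\zeta\le\tilde H\le H$ and $|\partial_i\tilde H|\le\vartheta_2$. Consider the two directions
$$e^0_j(x)=c_j/\mu_j,\qquad e^1_j(x)=\mu_j^{-1}\sum_iA_{ij}\,\partial_i\tilde H(Ax).$$
For binary words $\sigma$ define $x^\sigma$ recursively. The empty word gives $0$. For $b\in\{0,1\}$, obtain $x^{\sigma b}$ from $x^\sigma+\tau e^b(x^\sigma)$ by truncating each component to $[0,1]$. We use all words of length at most $D'/(\tau\zeta)$ and put $p^\sigma=\tilde H(Ax^\sigma)$.

*Assertion 1.* Suppose that $x^\sigma$ is admissible. By Lemma 4c), so is $U_i=(Ax^\sigma)_i/\rho_i\in[0,1/2]$. For $i\notin I(\xi)$ the number $\xi_i/\rho_i-U_i$ is at least $1/2$, and there $K=1$ and $K'=0$. Consequently $\partial_i\tilde H(Ax^\sigma)$ is the field of Lemma 4d) with
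$$F_k=-K'(t_1-u_1)\prod_{r=2}^kK(t_r-u_r).$$
By Lemma 4, $x^{\sigma0}$ and $x^{\sigma1}$ are admissible. By induction all $x^\sigma$ are.

The number $c^Tx^\sigma$ is the total of $(c_j/\mu_j)x^\sigma_j$. The number $1-p^\sigma$ is the total of the field of Lemma 4d) with
$$F_k=\frac1k\Big(1-\prod_{r=1}^kK(t_r-u_r)\Big).$$

*Assertion 2.* Let $x^*$ be optimal and $x^\circ=(1-s)x^*$. We use the scalar product $\langle x,x'\rangle=\sum_j\mu_jx_jx_j'$ and its norm. Call $x\in[0,1]^n$ good if $c^Tx\ge v-2s$ and $\tilde H(Ax)\ge\alpha-\zeta$. We claim that if $x$ is not good, then
$$\langle e^b(x),x^\circ-x\rangle\ge\zeta\quad\text{for some } b\in\{0,1\}. \tag{8}$$

If $c^Tx<v-2s$, then $\langle e^0(x),x^\circ-x\rangle=(1-s)v-c^Tx\ge s$, because $v\le1$.

Otherwise $\tilde H(Ax)<\alpha-\zeta$, so $H(Ax)<\alpha$. The random point $y=Ax+Y$ then satisfies $h_0\le H(y)<\alpha\le H(Ax^*)$. Since $H$ is Lipschitz and $Y$ has a density, $H$ is almost surely differentiable at $y$, and $\nabla\tilde H(Ax)=E\nabla H(y)$. Quasi-concavity and (4) give, respectively,
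$$\nabla H(y)^T(Ax^*-y)\ge0,\qquad -\nabla H(y)^Ty\ge\kappa h_0(1-\alpha).$$
Adding these with weights $1-s$ and $s$ gives $\nabla H(y)^T(Ax^\circ-y)\ge2\zeta$. Also $|\nabla H(y)^TY|\le\zeta$. Taking expectations yields (8) with $b=1$.

Both directions have squared norm at most $\vartheta_2^2D'$, and truncation does not increase the distance to $x^\circ$. A step in the direction given by (8) therefore lowers $\|x-x^\circ\|^2$ by at least
$$2\tau\zeta-\tau^2\vartheta_2^2D'=\tau\zeta .$$
The initial value is at most $D'$, so a good point is reached within $D'/(\tau\zeta)$ steps. $\square$

We now construct log-concave laws that reveal their parameters slowly. Fix $\tau\in(0,1/2]$ with $1-\tau\ge\max(\vartheta_1,1/\vartheta_2)$. Let $B$ be large and $\lambda=B^{-2}$. For $\theta\in[0,1]^l$, let $J$ be a random set containing each $i$ independently with probability $\lambda\theta_i$. Let $P_\theta$ have density on $[0,1]^l$ proportional to $E\,g_J(z)$, where
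$$g_J(z)=1-\tau+\tau\min\Big\{1,\ \min_{i\in J}\frac{lz_i}{B}\Big\},\qquad g_\emptyset=1.$$
Each $g_J$ is concave with values in $[1-\tau,1]$. Hence $P_\theta\in\mathcal L_l$.

**Lemma 6.** Let a program with $\sum_jc_j\ge1$ satisfy $\|Ax\|_1=2a\,c^Tx$ on $[0,1]^n$, and $Ax\le(2a/l)\mathbf 1$ whenever $c^Tx\le2/3$. Suppose that
$$\varphi_\theta(s)=\max\{\theta^TAx:\ x\in[0,1]^n,\ c^Tx=s\}$$
is $2a$-Lipschitz on $[0,2/3]$. Then, for $B\ge B_0$ and $l\ge l_0(B)$,
$$\Big|v(P_\theta)-\frac12-\frac{\tau\lambda}{2a}\,\varphi_\theta\big(\tfrac12\big)\Big|\le\frac{C\lambda}{B}, \tag{9}$$
where $C$ depends on neither $B$ nor $\theta$.

**Proof.** Below, $o(1)$ refers to $l\to\infty$ with $B$ fixed. All estimates are uniform in $\theta$ and in $y\in[0,2a/l]^l$.

Let $Q(y)$ be the average of $Eg_J$ over the box $\{z:y\le z\le\mathbf 1\}$. Then
$$H(y)=\frac{Q(y)}{Q(0)}\prod_i(1-y_i).$$
The minimum in $g_J$ equals $B^{-1}\int_0^B1\{z_i\ge t/l\text{ for all }i\in J\}\,dt$. Therefore
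$$Q(y)=1-\tau+\frac\tau B\int_0^B\prod_i\Big(1-\lambda\theta_i\frac{(t/l-y_i)_+}{1-y_i}\Big)dt=1-\tau+\frac\tau B\int_0^Be^{-\lambda m_t(y)}\,dt+o(1),$$
where $m_t(y)=\sum_i\theta_i(t/l-y_i)_+$.

We have $0\le\lambda m_t(y)\le1/B$. The difference $m_t(0)-m_t(y)$ lies in $[0,2a]$ and equals $\theta^Ty$ for $t\ge2a$. By the mean value theorem,
$$Q(y)-Q(0)=\tau\lambda\,\theta^Ty+O(\lambda/B)+o(1),\qquad Q(0)=1+O(1/B)+o(1).$$
For $l\ge l_0(B)$ it follows that
$$\ln H(y)=-\|y\|_1+\tau\lambda\,\theta^Ty+O(\lambda/B).$$

Let $M(s)$ be the maximum of $\ln H(Ax)$ over $x\in[0,1]^n$ with $c^Tx=s$. It is non-increasing, and $v(P_\theta)$ is the largest $s$ with $M(s)\ge-a$. For $|s-\frac12|\le\lambda$ we have $\varphi_\theta(s)=\varphi_\theta(\frac12)+O(\lambda)$, and so
$$M(s)+a=-2a(s-s_0)+O(\lambda/B),\qquad s_0=\frac12+\frac{\tau\lambda}{2a}\varphi_\theta\big(\tfrac12\big).$$
Since $|s_0-\frac12|\le\lambda/4$, for large $B$ the function $M+a$ changes sign within $C\lambda/B$ of $s_0$. $\square$

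The proof of Theorem 1 uses two known inequalities. Let $T$ be the supremum of the absolute difference between empirical and true probabilities over a class of sets. Let $\mathcal N(t)$ be the number of brackets of $L_2(P)$-size $t$ needed to cover their indicators. Then
$$ET\le\frac C{\sqrt N}\int_0^1\sqrt{1+\ln\mathcal N(t)}\,dt,\qquad \Pr\{T>ET+t\}\le e^{-2Nt^2}. \tag{10}$$
The first is a case of [14, Theorem 2.14.2], and the second is the bounded differences inequality [8].

**Proof of Theorem 1.** Let $r=\min(n,l)$ and $D_0=\ln(2\vartheta_2/\alpha)$. Let $T$ be the supremum of $|H_N(y)-H(y)|$ over $y=Ax$ with $x\ge0$ and $\|y\|_1\le D_0$.

Fix $\delta\in(0,1]$. If $r=l$, enclose each $y_i$ between consecutive multiples of $\delta/r$. Otherwise do the same with the numbers $x_j\sum_iA_{ij}$, ignoring zero columns. In both cases we obtain $y'\le y\le y''$ with $\|y''-y'\|_1\le\delta$.

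The pair $(y',y'')$ is determined by $r$ non-negative integers with sum at most $D_0r/\delta$. So there are at most $(e(1+D_0/\delta))^r$ pairs. By (3), each gives a bracket of size at most $\sqrt{\vartheta_2\delta}$. Thus (10) yields $ET\le C\sqrt{r/N}$.

Suppose that $T\le t\le\min(\alpha,1-\alpha)/3$. If $\|Ax\|_1=D_0$, then $H(Ax)\le\vartheta_2e^{-D_0}=\alpha/2$ and $H_N(Ax)<\alpha$. By monotonicity these two bounds also hold when $\|Ax\|_1>D_0$. Hence
$$v(P,\alpha+t)\le v_N\le v(P,\alpha-t).$$
By (5), this gives $|v_N-v|\le\varepsilon v$ when $t$ is a sufficiently small constant multiple of $\varepsilon$. For large $C_1$ we have $ET\le t/2$, and the second inequality in (10) finishes the proof. $\square$

**Proof of Theorem 2.** Put $\varepsilon_0=\gamma\tau_0/3$ and apply Lemma 2 with $\tau=3\varepsilon/\gamma$. All optimal values of $\Pi_l$ are at most one. For an $\varepsilon$-accurate estimate, the event $\{\hat v>v(P_0)+3\varepsilon/2\}$ therefore has probability at most $1/3$ under $P_0$ and at least $2/3$ under every $P_\sigma$. By Lemma 2 this requires $N>l/(16\tau^2)$. $\square$

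Corollary 1 follows from Theorems 1 and 2. For the lower bound, add zero rows, or zero columns of zero cost, to $\Pi_{\min(n,l)}$, and take any additional components of $\xi$ independent and uniform.

**Proof of Theorem 3.** Rescaling $c$ does not affect relative errors, so assume $\sum_jc_j=1$. Let $s\le\alpha/6$ and take the family of Lemma 5.

Apply Lemma 3 to its finitely many totals, and let $d$ be the largest order that occurs. From $C_3l^{1-1/d}$ observations we obtain estimates $\hat c^\sigma$ of $c^Tx^\sigma$ and $\hat p^\sigma$ of $p^\sigma$. With probability at least $3/4$, all their errors are at most $s$. Put
$$\hat v=\max\{\hat c^\sigma:\ \hat p^\sigma\ge\alpha-2s\},$$
with $\hat v=0$ if no $\sigma$ qualifies.

Suppose that all errors are at most $s$. Assertion 2 of Lemma 5 gives $\hat v\ge v-3s$. Every $\sigma$ that qualifies has $H(Ax^\sigma)\ge\alpha-3s$. Hence, by (5),
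$$\hat v\le v(P,\alpha-3s)+s\le v+Cs,$$
with $C$ independent of $s$. Finally, (3) applied to multiples of $\mathbf 1$ gives $v\ge\min\{1,(1-\alpha)/(\vartheta_2D)\}$. A sufficiently small $s$ therefore gives relative error at most $\varepsilon$. $\square$

**Proof of Theorem 4.** *Assertion 1.* For the uniform law $H(Ax)\le e^{-2a\bar x}$, so $v\le1/2$.

Let $I$ be the set of $i$ for which some observation has $\xi^k_i<2a/l$. Its size is binomial with mean at most $2aN\le l/8$, so $\Pr\{|I|\le l/4\}\to1$. On this event choose $x\in[0,1]^l$ vanishing on $I$, with $\bar x=3/4$. Every observation satisfies the constraints outside $I$. Hence
$$H_N(Ax)\ge H_N\Big(\frac{3a}{4l}\mathbf 1\Big).$$
The right side tends in probability to $\alpha^{3/4}>\alpha$.

*A simulation of $P_\theta$.* Draw a uniform proposal $z$. For each $i$ with $z_i<B/l$, toss a fresh coin with success probability $\lambda\theta_i$, and say that $i$ is *examined*. Let $J$ be the set of successes, and accept $z$ with probability $g_J(z)$.

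Unexamined coordinates cannot affect $g_J(z)$. So the accepted proposals are independent with law $P_\theta$. As $N\to\infty$, the first $4N$ proposals contain $N$ accepted ones with probability tending to one, uniformly in $\theta$.

Suppose that two prior laws of $\theta$ have the following properties as $l\to\infty$, where $N=N(l)\to\infty$.

- (A) With probability tending to one, the first $4N$ proposals are such that the joint law of their coin tosses is the same under both priors.
- (B) For some numbers $v^\circ$ and $\varepsilon>0$, with probability tending to one, $v^\circ+2\varepsilon\le v(P_\theta)\le1$ under one prior and $v(P_\theta)\le v^\circ-2\varepsilon$ under the other.

By (A), the total variation distance between the two laws of the sample tends to zero. By (B), an $\varepsilon$-accurate estimate would make it at least $1/3-o(1)$. Hence, for large $l$, no such estimate uses $N$ or fewer observations. It remains to construct the priors.

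*Assertion 2.* Let $X$ be binomial with parameters $2k$ and $1/2$. Let $\pi_0$ and $\pi_1$ be the laws of $X/(2k)$ given that $X$ is even and odd, respectively. Both are symmetric about $1/2$, and for every function $\phi$,
$$\int\phi\,d\pi_0-\int\phi\,d\pi_1=2^{1-2k}\sum_{j=0}^{2k}(-1)^j\binom{2k}{j}\phi\Big(\frac j{2k}\Big).$$
This difference of order $2k$ vanishes for polynomials of degree less than $2k$. For $\phi(t)=|t-\frac12|$, whose second difference on the grid is non-zero at one point only, its absolute value is
$$\Delta_k=\frac{2^{1-2k}}{k}\binom{2k-2}{k-1}>0 .$$
Take the priors $\pi_0^{\otimes l}$ and $\pi_1^{\otimes l}$, and $N=\lfloor l^{1-1/k}\rfloor$.

The probability that some coordinate is examined $2k$ or more times is at most $l(4NB/l)^{2k}\le(4B)^{2k}/l$. Otherwise the probability of any outcome of the tosses is a product of polynomials of degree less than $2k$ in the separate $\theta_i$. This proves (A).

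The program $\Pi_l$ satisfies the hypotheses of Lemma 6, and
$$\frac{\varphi_\theta(\frac12)}{a}=\frac1{2l}\sum_i\theta_i+\frac14+\max_{x\in[0,1]^l,\ \bar x=1/2}\ \frac1l\sum_i\big(\theta_i-\tfrac12\big)x_i .$$
The maximum is attained by filling the largest half of the coordinates. By symmetry and the law of large numbers, under $\pi_b^{\otimes l}$ the right side tends in probability to $\frac12+\frac12\int|t-\frac12|\,d\pi_b$.

By (9), the optimal values under the two priors thus lie within $C\lambda/B+o(1)$, in probability, of two numbers that differ by $\tau\lambda\Delta_k/4$. A sufficiently large $B$, depending on $k$, gives (B).

*Assertion 3.* Let $l=2m$. A Hamming ball of radius $m/20$ in $\{0,1\}^m$ has at most $2^{0.29m}$ points. For large $m$, a union bound therefore shows that some $m\times\lfloor m/2\rfloor$ matrix over the two-element field has every set of at most $m/20$ rows linearly independent.

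Let $\mathcal C$ be its image. Then $|\mathcal C|\le2^{m/2}$, and any $m/20$ or fewer coordinates of a uniform element of $\mathcal C$ are independent and uniform.

For $\omega\in\{0,1\}^m$ write $\tilde\omega=(\omega,\mathbf 1-\omega)\in\{0,1\}^l$. Take one variable for each $u\in\mathcal C$, with $c_u=1$ and with column $(a/l)(2\tilde u+\mathbf 1)$. For $\theta=\tilde\omega$ and $s\le2/3$,
$$\varphi_\theta(s)=as\Big(\frac32-\frac{\operatorname{dist}(\omega,\mathcal C)}{m}\Big),$$
where dist is the Hamming distance. The hypotheses of Lemma 6 hold.

Let $\omega$ be uniform on $\mathcal C$ under the first prior and uniform on $\{0,1\}^m$ under the second. Under the first, the distance is zero. Under the second, it exceeds $m/20$ with probability at least $1-2^{-0.21m}$. By (9), (B) holds for a sufficiently large constant $B$.

Take $N=\lfloor l/(320B)\rfloor$. The number of examined coordinates is binomial with mean at most $4NB\le l/80$. With probability tending to one it is at most $l/40=m/20$. In that case the examined components of $\theta$ have the same joint law under both priors, which proves (A). $\square$

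Corollary 2 follows from Theorem 3 and assertion 2 of Theorem 4.

**Remarks.** 1. Independent observations satisfy every $\Phi$-mixing condition. Our lower bounds therefore also limit any improvement of the results of [3] for dependent samples.

2. Density bounds independent of $l$ strengthen the lower bounds but restrict Theorem 3. Apart from quasi-concavity and $\xi\ge0$, its proof uses only (3), (4), (6) and a constant lower bound on $H(A\mathbf 1)$. For log-concave $H$, (4) holds with $\kappa=1$. So Theorem 3 also covers log-concave laws on the non-negative orthant whose $k$-dimensional marginal densities are at most $\vartheta_2^k$ for all $k$, provided that $H(A\mathbf 1)$ is bounded below by a positive constant.

3. We have not determined how fast the best exponent in Theorem 3 tends to one as $\varepsilon\to0$. The values of $d$ and $C_3$ given by the proof are very large, and we make no claim that the estimate is practical.
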